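# The Number of FIFO Queues Needed to Re-Shape Traffic after a System That Reorders Packets across Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a FIFO system, an interleaved regulator restores the contracts of all flows with one queue and does not increase the worst-case delay. We determine what replaces this result when the upstream system preserves order only within each flow. We describe the system by the set of reorderings it may perform. This set is arbitrary, provided that it is closed under removing packets and under adding in-order packets at either end. We introduce its *ambiguity* $\lambda$, the largest number of packets each of which could be the oldest, and its *persistent ambiguity* $\lambda^*\le\lambda$, for which this doubt can recur indefinitely. We show that these are the exact queue thresholds for deterministic, lossless online regulators with ideal clocks and no time stamps. For all Pi-regular contracts, $\lambda$ parallel FIFO queues re-shape for free, and $\lambda^*$ queues re-shape with bounded delay if an upstream delay bound is known. No regulator with fewer queues offers the respective guarantee, already for Length Rate Quotient flows with a common rate and variable packet lengths. If the set of reorderings is closed under concatenation, the thresholds coincide: in the worst case, re-shaping is either free or has unbounded delay. For feed-forward networks of FIFO queues with instantaneous transfers, the threshold for bounded delay lies between $\log_2\lambda^*$ and $4\lceil\log_2\lambda^*\rceil+3$.

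## I. Introduction

Deterministic networks that schedule traffic per class use regulators to stop the growth of burstiness from hop to hop. The straightforward regulator has one queue per flow. Specht and Samii [2] observed that flows can share a queue, and Le Boudec [1] gave the general theory. If flows satisfy "Pi-regular" contracts and then cross a FIFO system, the minimal interleaved regulator restores all contracts with a single queue, and the worst-case delay over all packets is unchanged. Re-shaping is then said to be *free*.

Many systems are FIFO for each flow but not for the aggregate. Examples are merging paths, priority schedulers, link bundles and multi-core packet processors. For these, the known results are mostly negative. Thomas, Mifdaoui and Le Boudec [4, Corollary 3] and Thomas and Le Boudec [5, Theorem 3] construct per-flow FIFO systems after which an interleaved regulator with three flows has unbounded delay. Clock errors can have the same effect [6]. The known remedies are to raise the rates or bursts of the regulator [7], [8], to restore the original packet order first [4], or to give every flow its own queue.

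These negative results concern one particular device. They leave open whether a regulator with a few queues could do better, for example by assigning packets to queues dynamically and learning from the arrivals. In this paper we answer this question for all online regulators, after any upstream system that is specified by the reorderings it may perform.

We call such a specification an *ordering class*. It must preserve per-flow order and satisfy two closure conditions (Section III). A sequence of received packets is *ambiguous* if each of them could have been the first to enter the upstream system. Let $\lambda$ be the largest length of an ambiguous sequence, and $\lambda^*$ the largest length of one whose ambiguity can recur indefinitely. The best guarantee that a deterministic online regulator with $K$ parallel FIFO queues can offer is as follows.

| Number of queues | Best guarantee | Theorems |
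|---|---|---|
| $K\ge\lambda$ | Re-shaping is free | 1, 2 |
| $\lambda^*\le K<\lambda$ | Delay is bounded, given an upstream delay bound, but re-shaping is not free | 3, 4 |
| $K<\lambda^*$ | Delay is unbounded | 5 |

The positive statements hold for all Pi-regular contracts. The negative statements hold already for Length Rate Quotient (LRQ) flows of a common rate $r$ with variable packet lengths, and with an upstream delay of at most $K(K+1)/r$. They are worst-case statements over all timings compatible with the ordering class. Throughout, clocks are ideal, no packet is lost, and packets carry no time stamps.

The result of [1] is the case $\lambda=1$. At the other extreme, take two parallel FIFO lanes and let flows move between them without the regulator being told. Then $\lambda^*$ is the number of flows, so parallel queues cannot be saved at all. If one bit per packet reveals the lane, two queues re-shape for free.

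We build on several earlier ideas. The proof of Theorem 2 extends the comparison with a damper [3] that is used in [1]. The fact that a saturated flow retains any delay imposed on it drives the constructions of [4]–[6]. The new difficulty in Theorem 5 is to defeat every regulator, which we do by choosing the upstream trajectory after seeing the regulator's decisions. The link between queues and decreasing subsequences, and sorting with networks of queues, are classical [9], [10]. Ordering classes are labelled versions of permutation classes [11]. The regulator of Theorem 4 tries hypotheses in turn, as in identification by enumeration [12].

Section II gives the notation and Section III defines ambiguity. Section IV treats free re-shaping and Section V bounded delay. Section VI gives applications. The proofs of Theorems 2, 3 and 5 contain the main ideas and are in the main text. The other proofs are in the appendix.

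## II. Notation and Pre-Requisites

### A. Trajectories and Regularity

There are $\nu$ flows, which cross a system $S$ and then a regulator. Packets are numbered in the order in which they *arrive at the regulator*. For packet $n$:

- $F_n$ is its flow and $L_n\in\mathbb N^+$ is its length.
- $A_n$ is its date of entry into $S$, $D_n\ge A_n$ its date of arrival at the regulator, and $E_n\ge D_n$ its date of release.
- $W_n$ is its *label*, taken from a finite set. The label determines the flow, and may also identify an input port, a class or a path. Every flow has at least one label.

As in [1], simultaneous events are allowed and come with an order. We write $i\prec n$ if packet $i$ enters $S$ before packet $n$. This is a total order, and $i\prec n$ implies $A_i\le A_n$. The *oldest* packet of a finite set is the first one for $\prec$.

A *trajectory* consists of the sequences $A,D,L,W$ and the order $\prec$. It may be finite or infinite, and has finitely many arrivals in every bounded interval. The maximum of an empty set is $-\infty$.

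We recall Pi-regularity from [1]. An operator $\Pi$ maps the wide-sense increasing dates $A$ and the lengths $L$ of one flow to a sequence in $[-\infty,\infty)$ (C1). It must also satisfy:

- (C2) $\Pi(A,L)_n$ depends only on $A_1,\dots,A_{n-1}$ and $L_1,\dots,L_n$.
- (C3) $\Pi(A+\eta,L)=\Pi(A,L)+\eta$ for all $\eta\in\mathbb R$.
- (C4) $A\le A'$ implies $\Pi(A,L)\le\Pi(A',L)$.

The flow is $\Pi$-regular if $A\ge\Pi(A,L)$. By C2, this also applies to finite flows. Two examples, with packets numbered within the flow, are the LRQ and leaky bucket constraints:

$$\mathrm{LRQ}(r):\qquad A_{n+1}-A_n\ge L_n/r, \tag{1}$$

$$\mathrm{LB}(r,b):\qquad A_n-A_i\ge (L_i+\dots+L_n-b)/r\quad\text{for } i<n. \tag{2}$$

If all lengths are at most $b$, then (1) implies (2).

Every flow $f$ has an operator $\Pi^f$ that satisfies C1–C4. Let $E^f$ and $L^f$ be the release dates and lengths of flow $f$, and let $I(n)$ be the index of packet $n$ within its flow. We write

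$$\pi_n=\Pi^{F_n}\big(E^{F_n},L^{F_n}\big)_{I(n)}$$

for the earliest release date that the contract permits for packet $n$.

**Lemma 1.** *Assume that flow $F_n$ is regular at the entry of $S$. Assume that its packets $i<n$ have wide-sense increasing release dates with $E_i\le A_i+\eta$. Then $\pi_n\le A_n+\eta$.*

### B. Online Regulators and Their Queues

A *regulator* preserves the order within every flow and makes every flow regular. A packet that is never released has $E_n=\infty$.

A regulator is *online* if, for every $t$, the packets released before $t$ and their release dates are determined by the arrival dates, lengths and labels of the packets that arrive before $t$. In particular, it is deterministic and sees neither $A$ nor $\prec$.

A *$K$-queue regulator* is an online regulator that appends every arriving packet to one of $K$ FIFO queues, and releases packets only from the heads of these queues. The choice of queue may depend on all arrivals so far.

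Packet $n$ *passes* packet $i$ if $i<n$ and $E_n<E_i$. A regulator has *width at most $K$* if there are never $K+1$ packets $n_0<\dots<n_K$ with $E_{n_0}>\dots>E_{n_K}$. A $K$-queue regulator has width at most $K$. The following converse is classical [9], [10].

**Lemma 2.** *An online regulator of width at most $K$ that computes $E_n$ when packet $n$ arrives can be implemented as a $K$-queue regulator.*

Theorems 3 and 5 use only a bound on the width. They therefore also cover devices that postpone their decisions.

## III. Ambiguity

### A. Ordering Classes

A *pattern* is a finite word of labels, listed in order of arrival, together with an order of entry on its positions. Packets of the same flow must enter in the order in which they arrive. A single label is regarded as a one-packet pattern.

The *sum* $P\oplus Q$ is the pattern in which the packets of $P$ both enter and arrive before those of $Q$.

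**Definition 1 (Ordering Class).** An ordering class is a nonempty set $\mathcal S$ of patterns such that:

- **S1.** Removing packets from a pattern of $\mathcal S$ gives a pattern of $\mathcal S$.
- **S2.** If $P\in\mathcal S$ and $w$ is a label, then $w\oplus P$ and $P\oplus w$ are in $\mathcal S$.

The class is *memoryless* if, in addition, $P\oplus Q\in\mathcal S$ for all $P,Q\in\mathcal S$.

Condition S2 says that an isolated packet may cross the system before or after any episode. A memoryless system may, once empty, do again anything that it could do initially.

A trajectory is *admissible* if every finite set of its packets forms a pattern of $\mathcal S$ and every flow is regular at the entry of $S$. A regulator may be designed for a given class, given operators and a given upstream delay bound. Nothing is required of it on other inputs.

### B. Definition of Ambiguity

**Definition 2 (Ambiguity).** A word $u=u_1\dots u_m$ is *ambiguous* if, for every $j$, there is a pattern $P_j\in\mathcal S$ with word $u$ in which packet $j$ is the oldest. It is *persistently ambiguous* if $P_1,\dots,P_m$ can be chosen so that every finite sum of them, with repetitions and in any order, is in $\mathcal S$.

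The *ambiguity* $\lambda$ and the *persistent ambiguity* $\lambda^*$ of $\mathcal S$ are the largest lengths of such words.

By S1, both properties pass to subwords. The packets of an ambiguous word belong to distinct flows, because the second packet of a flow cannot be the oldest. Hence

$$1\le\lambda^*\le\lambda\le\nu,$$

and $\lambda^*=\lambda$ for a memoryless class. A FIFO system has $\lambda=1$. We next compute these numbers for three families of systems.

### C. FIFO Elements with Known Routes

Let every flow follow a fixed route through FIFO elements with arbitrary delays, and let the label be the flow. Assume that there are $k$ distinct routes and that each contains an element used by no other route. The patterns that can occur form a memoryless class, and $\lambda=\lambda^*=k$.

Indeed, an ambiguous word cannot contain two packets with the same route. Conversely, take one packet per route. To obtain $P_j$, let packet $j$ enter first and wait in its private element while packets $1,\dots,j-1$ cross one at a time. Then let packet $j$ leave, and send the remaining packets one at a time.

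### D. Parallel Lanes

Let $S$ consist of $k$ parallel FIFO lanes, $2\le k\le\nu$, operated so that every flow stays in order. The thresholds depend on what the regulator knows.

| Information about lanes | $\lambda^*$ | $\lambda$ |
|---|---|---|
| The label gives the lane | $k$ | $k$ |
| Every flow has a fixed, unknown lane | $k$ | $\nu$ |
| Lanes are unknown and flows may change lane | $\nu$ | $\nu$ |

The first and third classes are memoryless. In the first, a word is ambiguous exactly when its flows are distinct and its lanes are distinct.

In the other two, a word with one packet of every flow is ambiguous. For $P_j$, put packet $j$ on one lane and all other packets on another.

In the second class, a single assignment of flows to lanes must explain $P_1\oplus\dots\oplus P_m$. For $i<j$, packets $i$ and $j$ are inverted in $P_j$, so their lanes differ. Thus $\lambda^*\le k$, and $k$ flows on distinct lanes give equality.

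### E. Pairwise Overtaking Rules

Let $\Gamma$ be a graph on the flows. Let $\mathcal S$ consist of all patterns in which only packets of adjacent flows are inverted. This class is memoryless.

A word is ambiguous exactly when its flows are distinct and form a clique, since $P_j$ inverts packet $j$ with every earlier packet. Thus $\lambda=\lambda^*$ is the clique number of $\Gamma$.

## IV. Re-Shaping for Free

### A. Minimal $\mathcal S$-Regulator

An interleaved regulator lets no packet pass another. We relax this rule by letting a packet pass any set of packets that might all have overtaken it upstream.

Formally, a set $O\subseteq\{1,\dots,n-1\}$ is *passable for $n$* if $\mathcal S$ contains a pattern whose word is that of $O\cup\{n\}$ and whose last packet is the oldest. This depends only on the labels. The empty set is passable, and so is every subset of a passable set.

**Theorem 1.** *Consider an ordering class $\mathcal S$ and operators that satisfy C1–C4. Define the "minimal $\mathcal S$-regulator" by*

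$$E_n=\max\Big\{D_n,\ \pi_n,\ \min_{O\text{ passable for }n}\ \max_{i<n,\ i\notin O}E_i\Big\}. \tag{3}$$

1. *On every input, this is a regulator of width at most $\lambda$. It can be implemented with $\lambda$ queues.*
2. *(Minimality.) Let $E'$ be the output, for the same input, of any regulator in which every packet passes a passable set. Then $E'\ge E$.*

The proof is in the appendix. If $\mathcal S$ is the FIFO class, only the empty set is passable, and (3) is the minimal interleaved regulator of [1]. If $\mathcal S$ contains all patterns, (3) is a bank of minimal per-flow regulators.

### B. Minimal $\mathcal S$-Regulator Does Not Increase Worst-Case Delay

**Theorem 2.** *In the setting of Theorem 1, every admissible trajectory satisfies*

$$\sup_n\,(E_n-A_n)=\sup_n\,(D_n-A_n).$$

*Proof.* Let $d$ be the right-hand side. Since $E\ge D$, we may assume that $d$ is finite, and it suffices to show $E_n\le A_n+d$. We use induction on $n$.

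The first term in (3) is at most $A_n+d$. So is the second, by Lemma 1. For the third, take $O=\{i<n:\ n\prec i\}$. The packets of $O\cup\{n\}$ form a pattern of $\mathcal S$ in which $n$ is the oldest, so $O$ is passable. Every other $i<n$ has $i\prec n$, hence $E_i\le A_i+d\le A_n+d$. ∎

The regulator does not need to know $d$.

### C. Fewer Than $\lambda$ Queues Increase Worst-Case Delay

**Theorem 3.** *Let $1\le K<\lambda$. Let every flow have the contract $\mathrm{LRQ}(r)$, with no limit on packet lengths, and let $d\ge K/r$. For every online regulator of width at most $K$ there is an admissible trajectory with*

$$\max_n\,(D_n-A_n)=d,\qquad \max_n\,(E_n-A_n)\ge d+\frac1r\Big\lfloor\frac{rd}{K}\Big\rfloor>d.$$

*Proof.* Choose the time unit so that $r=1$. Let $m=K+1$ and $\delta=\lfloor d/K\rfloor$, and fix an integer $b>d+m\delta$. Take an ambiguous word $u$ of length $m$, with patterns $P_1,\dots,P_m$. Number the flows so that $u_f$ belongs to flow $f$.

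Each of these flows sends two packets with label $u_f$. The first packets enter at date $0$ and arrive at date $d$, both times in the order $1,\dots,m$. That of flow $f$ has length $b-f\delta$. The second packets have length $1$ and arrive at date $b-\delta$, again in the order $1,\dots,m$.

This input has $m$ explanations. In trajectory $h$, the second packet of flow $h$ enters at date $b-h\delta$, the other second packets enter at date $b-\delta$, and their order is that of $P_h$. The whole pattern is $u_1\oplus\dots\oplus u_m\oplus P_h$, which is in $\mathcal S$ by S2. All flows satisfy (1). The largest delay in $S$ is $d$, because $(h-1)\delta\le d$.

Let $e_f$ be the release date of the second packet of flow $f$. It is the same in all $m$ trajectories, and $e_f\ge d+b-f\delta$ by (1). The bound on the width gives $f<g$ with $e_g\ge e_f$. In trajectory $g$, the second packet of flow $g$ therefore has delay $e_g-(b-g\delta)\ge d+\delta$. ∎

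## V. Re-Shaping with Bounded Delay

### A. $\lambda^*$ Queues Give Bounded Delay

**Theorem 4.** *For every ordering class $\mathcal S$ there is a constant $C$ with the following property. For all operators that satisfy C1–C4 and every $d>0$, there is a $\lambda^*$-queue regulator such that*

$$\sup_n\,(E_n-A_n)\le Cd$$

*on every admissible trajectory with $\sup_n(D_n-A_n)\le d$.*

The proof is in the appendix. The regulator guesses which reorderings will not occur, and changes its guess when its own delay becomes too large. If this happened too often, the trajectory would exhibit a persistently ambiguous word of length $\lambda^*+1$.

The constant $C$ depends only on $\mathcal S$, but the value given by the proof can be very large.

### B. Fewer Than $\lambda^*$ Queues Give Unbounded Delay

The next theorem holds even if the regulator is granted an extra burst $\mu$.

**Theorem 5.** *Let $1\le K<\lambda^*$, $r>0$ and $\mu\in\mathbb N$. Put*

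$$m=K+1,\qquad G=K(K+1)(\mu+1)+1,$$

*and let $b\ge2mG$ be an integer. Let all flows be $\mathrm{LRQ}(r)$ at the entry of $S$, with packet lengths in $\{1,\dots,b\}$. Consider any online regulator of width at most $K$ whose output flows satisfy $\mathrm{LB}(r,b+\mu)$. Then there is an admissible trajectory with*

$$\sup_n\,(D_n-A_n)\le\frac{K(K+1)(\mu+1)}{r},\qquad \sup_n\,(E_n-D_n)=\infty.$$

With $\mu=0$, this covers both the restoration of $\mathrm{LRQ}(r)$ and the restoration of $\mathrm{LB}(r,b)$.

The idea is to present $K+1$ packets, again and again, whose contracts call for release in reverse order. Each time, some flow must lose one unit of time. Once a flow has lost $G$ times, we declare that it was the one delayed upstream. Its losses then become permanent, while the losses of the other flows are explained by pauses of their sources.

*Proof.* Choose the time unit so that $r=1$.

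*Step 1: Normalized dates.* For a packet, let $B$ be the total length of the earlier packets of its flow. Put $\hat A=A-B$, $\hat D=D-B$ and $\hat E=E-B$.

By (1), a flow is $\mathrm{LRQ}(1)$ at entry if and only if $\hat A$ is wide-sense increasing along it. By (2), if packet $n$ has length $b$, then

$$\hat E_n\ge\hat E_i-\mu\quad\text{for every packet } i\le n \text{ of the same flow}. \tag{4}$$

*Step 2: Phases and rounds.* Take a persistently ambiguous word $u$ of length $m$, with patterns $P_1,\dots,P_m$. We use only the flows of $u$, numbered so that $u_f$ belongs to flow $f$. All packets of flow $f$ have label $u_f$. Let

$$\delta=\mu+1,\qquad \Delta=G+m\delta=m^2\delta+1.$$

The input consists of phases $p=0,1,\dots$. During a phase, every flow has an integer *level* $\ell_f$. All levels are $0$ in phase $0$, and exactly one level increases by $1$ from each phase to the next. In phase $p$, put

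$$x_f=\Delta\ell_f-f\delta-pm\delta.$$

Since the levels sum to $p$,

$$\sum_f x_f=p-\delta m(m+1)/2. \tag{5}$$

Let $c_f\in\{0,\dots,m-1\}$ be the number of distinct levels larger than $\ell_f$. A *round* with start $s$ contains one packet of every flow, and inside a round we index packets by their flows. The packet of flow $f$ arrives at date

$$D_f=s+c_fG.$$

Packets of equal level form a *group*, and arrive in increasing order of $f$.

Suppose that $f$ immediately precedes $g$ in a round. If they are in the same group, then $(D_f+x_f)-(D_g+x_g)=(g-f)\delta\ge\delta$. Otherwise, this difference is at least $-G+\Delta-(m-1)\delta=\delta$. Therefore

$$D_f+x_f\ge D_g+x_g+\delta\quad\text{whenever } f \text{ precedes } g. \tag{6}$$

Phase $0$ starts at date $0$. Within a phase, successive rounds start $b$ time units apart. Packets have length $b$ unless stated otherwise, and such a packet leaves $\hat D$ unchanged in the next round of the phase.

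*Step 3: Tests.* Some rounds, including the first of every phase, are *tests*. We maintain the following invariant.

> **(J)** At every test, every flow $f$ has a packet, in that round or earlier, with $\hat E\ge\hat D_f+x_f$.

It holds at the first test, because $E\ge D$ and $x_f<0$.

Consider a test at which (J) holds. By (4),

$$E_f\ge D_f+x_f-\mu\quad\text{for all } f. \tag{7}$$

Send further rounds until all $m$ packets of the test have been released before the start of the next round. The regulator is online, so the rest of the input cannot change these release dates. If the waiting never ends, some packet has infinite delay, and the current phase is the last one.

By the bound on the width, the test contains packets $f$ and $g$ such that $f$ precedes $g$ and $E_g\ge E_f$. Choose such a pair and say that $g$ *loses* the test. By (6) and (7),

$$\hat E_g\ge\hat D_g+x_g+1. \tag{8}$$

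If $g$ has now lost fewer than $G$ tests in this phase, the next round is a *correction for $g$*. In it, the packet of $g$ has length $b-1$. The round after that is a new test. At this test, $\hat D_g$ has increased by $1$ and the other $\hat D_f$ are unchanged. Hence (J) holds again, by (8).

*Step 4: End of a phase.* After at most $mG$ tests, some flow $h$ loses for the $G$-th time. The next round is then the last of the phase, and we fix the entry dates for the whole phase.

- For $f\ne h$, let $A=D$.
- For flow $h$, let $A=D-z$, where $z\le G-1$ is the number of corrections for $h$ in the earlier rounds of the phase.

During the phase, $\hat A$ is thus constant along flow $h$ and wide-sense increasing along the other flows. In the first round of the phase, $A=D$ for all flows.

Let $s$ be the start of the last round, and let $A_f$ and $\hat A_f$ refer to its packets. The values $\hat A_f$ are the same as at the last test, where $z=G-1$. By (J), every flow $f\neq h$ has a packet with $\hat E\ge\hat A_f+x_f$. By (8), flow $h$ has a packet with $\hat E\ge\hat A_h+x_h+G$.

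Increase $\ell_h$ by $1$, and use primes for the quantities of the next phase. Then

$$x'_h=x_h+G,\qquad x'_f=x_f-m\delta\quad(f\ne h).$$

Thus every flow $f$ has a packet with $\hat E\ge\hat A_f+x'_f$.

Start the next phase at $s'=s+b-mG$. In the last round of the current phase, give the packet of flow $f$ the length

$$L_f=s'+c'_fG-A_f.$$

This is an integer. Since $s-(G-1)\le A_f\le s+(m-1)G$, we have

$$1\le b-(2m-1)G\le L_f\le b-1.$$

With this choice, the first packet of flow $f$ in the next phase has $\hat D=\hat A_f$. Hence (1) holds across the change of phase, and (J) holds at the first test of the new phase.

*Step 5: Admissibility.* In a phase that has not ended, set $A=D$ for all packets and $h=1$. With this convention, the following argument applies at every point of the construction as well as to the final trajectory.

Every flow is $\mathrm{LRQ}(1)$ at entry, and every delay in $S$ is at most $G-1$.

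In a round with start $s$, the packets with $c_f=c$ enter during $(s+(c-1)G,\ s+cG]$. All packets of the next round enter at date $s+mG$ or later, because $b\ge2mG$. So the groups enter one after another, in their order of arrival.

Inside a group, all packets have the same entry date, except that the packet of flow $h$ may be earlier. We order the group as in $P_h$. This agrees with the dates, because $h$ is the oldest in $P_h$.

Every finite part of the trajectory is therefore obtained by removing packets from a finite sum of the patterns $P_j$. It is in $\mathcal S$, by persistent ambiguity and S1.

*Step 6: Growth.* If a phase never ends, some packet has infinite delay. Otherwise, by (5) and (7), the first test of phase $p$ satisfies

$$\sum_f(E_f-D_f)\ge p-\delta m(m+1)/2-m\mu,$$

which tends to infinity with $p$. ∎

For a $K$-queue regulator, a sufficiently small rate margin does not help either: the theorem remains true for outputs that satisfy only $\mathrm{LB}((1+\varepsilon)r,b+\mu)$, with $0\le\varepsilon<1/(2m^2Gb)$.

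To see this, note that two packets of every test join the same queue. The later one can be declared the loser at once, so no waiting is needed and a phase has at most $2mG$ rounds. Inequality (4) now holds for $\hat E+\varepsilon bk$, where $k=0,1,\dots$ is the number of the packet's round. This added term is the same for all packets of a round, so Steps 3 and 4 apply to the modified dates. The bound in Step 6 decreases by at most $2m^2Gb\varepsilon p$ and still tends to infinity.

**Corollary 1.** *Let $\mathcal S$ be memoryless. If $K\ge\lambda$, some $K$-queue regulator re-shapes for free, for all operators that satisfy C1–C4. If $K<\lambda$, every $K$-queue regulator has unbounded worst-case delay for the flows and the upstream delay bound of Theorem 5.*

This follows from Theorems 1, 2 and 5, since $\lambda^*=\lambda$.

### C. Feed-Forward Networks of Queues

Now let the regulator be a feed-forward network of FIFO queues. A packet may visit several queues, transfers between queues are instantaneous, and all decisions are made online.

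**Theorem 6.** *Consider an ordering class $\mathcal S$.*

1. *If $2^q<\lambda^*$, Theorem 5 applies with $K=2^q$ to every such network of $q$ queues.*
2. *Let the operators satisfy C1–C4, and let $d>0$ be a known bound on the delay in $S$. On admissible trajectories, a network of $4\lceil\log_2\lambda\rceil+3$ queues achieves $E_n-A_n\le2d$. A network of $4\lceil\log_2\lambda^*\rceil+3$ queues achieves $E_n-A_n\le2Cd$, with $C$ as in Theorem 4.*

The proof is in the appendix.

## VI. Application to Deterministic Networks

In this section, claims that a number of queues is necessary refer to parallel queues, and to the flows of Theorems 3 and 5.

*One queue per upstream queue is optimal.* The architecture of [2] keeps traffic from different upstream queues in different regulator queues. By Section III-C, $k$ upstream queues give $\lambda^*=k$. If they are known only to be FIFO with bounded delay, no dynamic sharing rule can save even one regulator queue.

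*Hidden load balancing requires per-flow queues.* By Section III-D, two lanes between which flows move unannounced give $\lambda^*=\nu$. For example, take nine flows of 10 Mb/s with packets of up to 1500 bytes. Theorem 5 applies with $K=8$, $\mu=0$ and $G=73$. It shows that every eight-queue regulator has unbounded delay, even if the upstream delay never exceeds 57.6 μs. If packets carry the lane number, two queues re-shape any number of flows for free.

*Dynamic assignment can beat every fixed assignment.* Consider the class of Section III-E, and a bank of interleaved regulators with a fixed assignment of flows. Two adjacent flows cannot share a regulator, by Theorem 5 with $K=1$ applied to these two flows. So the bank needs as many queues as the chromatic number of $\Gamma$, whereas (3) needs only the clique number. There are triangle-free graphs of arbitrarily large chromatic number [13], and for these (3) uses two queues.

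*Isolation does not require per-flow queues.* Fix $p<\nu$. Let $\mathcal S_p$ be the class in which every packet is overtaken by packets of at most $p$ flows. It is memoryless and has $\lambda=p+1$. A set is passable for $n$ exactly when it involves at most $p$ flows, all different from $F_n$. The third term of (3) is then the larger of two dates:

- the last release date assigned to flow $F_n$;
- the $(p+1)$-th largest of the last release dates assigned to the other flows, or $-\infty$ if there are too few.

**Corollary 2.** *Assume that at most $p$ flows, of unknown identity, send arbitrary traffic to the minimal $\mathcal S_p$-regulator. Assume that the other flows are regular and reach it through a common FIFO system with delay at most $d$. Then the regulator uses at most $p+1$ queues, all its output flows are regular, and every packet of the other flows has $E_n-A_n\le d$.*

The first two claims follow from Theorem 1. For the third, repeat the induction of Theorem 2 over the packets of the conforming flows, with $O$ the set of earlier packets of the remaining flows.

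## VII. Conclusion

The one-queue result of [1] is the first case of a general rule: the number of queues needed for free re-shaping is the number of packets among which the regulator cannot rule out any as the oldest. For bounded delay, only doubt that can recur indefinitely matters. When the upstream system is memoryless, one missing queue turns free re-shaping into unbounded delay.

Our lower bounds use variable packet lengths and range over all timings compatible with an ordering class. Fewer queues may suffice with large margins, with special packet lengths, or with a precise timing model of the upstream system. Finding the thresholds in those settings remains open, as does finding the best constant in Theorem 4.

## Appendix

### A. Proof of Lemma 1

Let $f=F_n$ and $k=I(n)$, and let $A^f$ be the entry dates of flow $f$. If the flow is finite, extend it by repeating its last date and length.

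Define $Y_i=E^f_i$ for $i<k$ and $Y_i=A^f_i+\eta$ for $i\ge k$. Then $Y$ is wide-sense increasing and $Y\le A^f+\eta$. By C2, C4, C3 and regularity,

$$\pi_n=\Pi^f(Y,L^f)_k\le\Pi^f(A^f,L^f)_k+\eta\le A_n+\eta.$$

### B. Proof of Lemma 2

Put packet $n$ in the lowest-numbered queue that is either unused or whose most recently assigned packet has release date at most $E_n$. Release dates are then wide-sense increasing along every queue, so every packet can leave on time.

If packet $n$ joins queue $k>1$, some earlier packet assigned to queue $k-1$ has a strictly larger release date. Repeating this argument gives $k$ packets with strictly decreasing release dates. Hence $k\le K$.

### C. Proof of Theorem 1

1) A set that is passable for $n$ contains no packet of flow $F_n$. The third term of (3) therefore preserves the order within every flow. The second term makes every flow regular.

Let $O_n$ attain the minimum in (3). Every packet passed by $n$ belongs to $O_n$. Suppose that $n_1<\dots<n_m$ have strictly decreasing release dates. For every $j$, the set $\{n_1,\dots,n_{j-1}\}$ is contained in $O_{n_j}$, and so is passable for $n_j$.

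Thus $\mathcal S$ contains a pattern with word $W_{n_1}\dots W_{n_j}$ whose last packet is the oldest. By S2, we may append the labels $W_{n_{j+1}},\dots,W_{n_m}$ one at a time, and the $j$-th packet remains the oldest. The word $W_{n_1}\dots W_{n_m}$ is therefore ambiguous, and $m\le\lambda$.

The date $E_n$ is computed on arrival, so Lemma 2 gives the implementation.

2) Assume that $E'_i\ge E_i$ for all $i<n$. We have $E'_n\ge D_n$. By C2, C4 and the regularity of $E'$, we also have $E'_n\ge\pi_n$.

Let $O$ be the set of packets that $n$ passes under $E'$. It is passable, and

$$E'_n\ge\max_{i<n,\ i\notin O}E'_i\ge\max_{i<n,\ i\notin O}E_i.$$

So $E'_n$ is at least each of the three terms of (3).

### D. Proof of Theorem 4

If $\lambda^*=\nu$, then $\lambda^*=\lambda$ and Theorems 1 and 2 apply. Assume therefore that $m=\lambda^*+1\le\nu$.

Let $U$ be the set of words of length $m$ with distinct flows. In this proof, "prefix" means a prefix of length at least $2$, including the whole word. Let $V$ be the set of prefixes of words in $U$.

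A word $v\in V$ *occurs* in a pattern if some of its packets spell $v$ and the last of these packets is the oldest among them. A pattern *covers* $u\in U$ if all prefixes of $u$ occur in it.

*Step 1: There is an integer $M$ such that no pattern of $\mathcal S$ is a sum of $M$ patterns that each cover a word of $U$.*

To a pattern that covers $u$, attach a *type* $(u,Q_2,\dots,Q_m)$, where $Q_j$ is the sub-pattern formed by one occurrence of $u_1\dots u_j$. There are finitely many types. If no such $M$ exists, the pigeonhole principle and S1 give one type such that $\mathcal S$ contains arbitrarily long sums of patterns of this type.

Put $Q_1=u_1$ and

$$P_j=Q_j\oplus u_{j+1}\oplus\dots\oplus u_m.$$

Then $P_j$ has word $u$, and its $j$-th packet is the oldest. Each summand of $P_j$ is a sub-pattern of every pattern of the chosen type. By S1, every finite sum of the $P_j$ is in $\mathcal S$. So $u$ is persistently ambiguous, which contradicts $m>\lambda^*$.

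*Step 2: The regulator.* A *guess* is a subset $H\subseteq V$ that contains a prefix of every word of $U$. For example, $V$ is a guess. Let $\gamma$ be the number of guesses.

Divide time into slots $[kd,(k+1)d)$, beginning with the slot of the first arrival. A *stage* consists of one or more consecutive slots and uses one guess $H$. Successive stages run through all guesses in a fixed cyclic order. A packet belongs to the stage in which it arrives.

For packet $n$, call $O\subseteq\{1,\dots,n-1\}$ *allowed* if:

- all packets of $O$ belong to the current stage;
- no packet of $O$ belongs to flow $F_n$;
- no subset of $O$, followed by $n$, spells a word of $H$.

The empty set is allowed. Define $E_n$ by (3), with "allowed" in place of "passable".

Let $R$ be the largest value of $E_i-D_i$ in the earlier stages, with $R=0$ in the first stage. The stage ends with the first slot in which an arriving packet is assigned a date $E_n>D_n+R+d$.

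As in Theorem 1, this is an online regulator, and every packet passes a subset of an allowed set. Suppose that $m$ packets have strictly decreasing release dates. They belong to one stage and to distinct flows, so they spell a word of $U$. Some prefix of this word is in $H$. The last packet of this prefix passes the others, which is not allowed. So the width is at most $\lambda^*$, and Lemma 2 applies.

*Step 3: If a stage ends, a word of its guess occurs among its packets.*

Suppose that no word of $H$ occurs. We show by induction that $E_n\le A_n+R+d$ up to the end of the stage. For packets of earlier stages, this follows from $E_i\le D_i+R$.

Let $n$ belong to the current stage. The first two terms of (3) are at most $A_n+R+d$, by Lemma 1. Let $O$ be the set of packets $i<n$ of this stage with $n\prec i$. This set is allowed, since no word of $H$ occurs.

Consider $i<n$ outside $O$. If $i$ is in the current stage, then $A_i\le A_n$ and the induction hypothesis gives $E_i\le A_n+R+d$. Otherwise,

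$$E_i\le D_i+R\le D_n+R\le A_n+R+d.$$

This completes the induction. Hence $E_n\le D_n+R+d$ throughout, and the stage does not end.

*Step 4: Fewer than $M(\gamma+1)$ stages end.*

Consider $\gamma$ consecutive stages that end, and let $V'$ be the set of words that occur among their packets. By Step 3, $V'$ meets every guess. So $V\setminus V'$ is not a guess, which means that these packets cover some word of $U$.

If $M(\gamma+1)$ stages ended, we could select $M$ such blocks of stages, separated by single stages. A separating stage contains a slot $[t,t+d)$. Packets of earlier blocks enter $S$ before $t$, and packets of later blocks enter at $t$ or later. The $M$ blocks would thus form a sum, in contradiction with Step 1.

*Step 5: Every packet of a stage has $E_n-D_n\le R+(2\nu+2)d$.*

Only the last slot $[t,t+d)$ of a stage that ends needs an argument. Put $R'=R+d$. Every packet that arrives before $t$ has $E_i\le D_i+R'$. Hence $E_i\le t+R'$ and $E_i-A_i\le R'+d$.

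For $n$ in this slot, let $a_f(n)$ be the entry date of the last packet of flow $f$ among the packets $i\le n$ of the slot. If there is none, let $a_f(n)=t-d$. Then $a_f(n)$ lies in $[t-d,t+d)$ and is wide-sense increasing in $n$. Define

$$X_n=t+d+R'+\sum_f\big(a_f(n)-t+d\big).$$

The sequence $X$ is wide-sense increasing. Each $X_n$ is at least $D_n$, and at least the release date of every packet that arrived before $t$. Moreover,

$$X_n-A_n=R'+2d+\sum_{f\ne F_n}\big(a_f(n)-t+d\big)$$

is at least $R'+d$, and is wide-sense increasing along every flow.

By induction, using Lemma 1 with $\eta=X_n-A_n$, all three terms of (3) are at most $X_n$. Therefore

$$E_n-D_n\le X_n-t\le R+(2\nu+2)d.$$

There are at most $M(\gamma+1)$ stages in total, and $D_n-A_n\le d$. The theorem follows with $C=1+(2\nu+2)M(\gamma+1)$.

### E. Proof of Theorem 6

1) In a feed-forward network, the route of a packet is determined by the set of queues that it visits. So there are at most $2^q$ routes. Packets with the same route stay in order, hence the width is at most $2^q$.

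2) Take a regulator of width at most $K$ that computes its dates $E_n$ on arrival and has $E_n-D_n\le T$. Let $k=\lceil\log_2K\rceil$. We realize the dates $E_n+T$, which are regular by C3, with $4k+3$ queues. Attach to every packet its date $E_n$ and the $k$-bit number of the queue that Lemma 2 assigns to it.

One input queue holds the batch of packets that arrive during $[iT,(i+1)T)$ until date $(i+1)T$. The batch then crosses $2k$ layers, each made of two queues.

The first $k$ layers perform a radix sort on the attached queue number, starting from the least significant bit. Each layer splits the batch according to one bit, and then empties its two queues one after the other. The result is a concatenation of $2^k$ runs, some possibly empty. Each run is in order of arrival, and is therefore sorted by $(E_n,n)$.

Each of the next $k$ layers deals the runs alternately to its two queues and merges them in pairs. After these layers, the whole batch is sorted by $(E_n,n)$.

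The batch now joins output queue number $i \bmod 2$. Its dates $E_n+T$ lie in $[(i+1)T,(i+3)T)$. So every packet can leave on time, and the queue is empty when batch $i+2$ joins it. Simultaneous releases are made in order of arrival.

For the first claim, apply this construction to the minimal $\mathcal S$-regulator with $T=d$. For the second, apply it to the regulator of Theorem 4 with $T=Cd$.

### F. A Numerical Example

Consider three flows whose contracts impose packet spacings of $12$, $11$ and $10$ time units. Take the class $\mathcal S_1$ of Section VI, for which $\lambda=2$, and the trajectory

$$F=(1,2,3,1,2,3),\quad A=(0,0,0,12,11,11),\quad D=(4,4,4,13,13,13),$$

with $1\prec2\prec3\prec5\prec6\prec4$. Packet $4$ overtakes packets $5$ and $6$, and the worst-case delay in $S$ is $4$.

| Regulator | Release dates | Queues needed | Worst-case delay |
|---|---|---|---|
| Minimal interleaved | $(4,4,4,16,16,16)$ | 1 | 5 |
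| Minimal $\mathcal S_1$-regulator | $(4,4,4,16,15,15)$ | 2 | 4 |
| Minimal per-flow | $(4,4,4,16,15,14)$ | 3 | 4 |

The minimal $\mathcal S_1$-regulator holds packet $6$ until date $15$, although its contract permits date $14$. This saves a queue, and it is safe because at least one of packets $4$ and $5$ is older than packet $6$.
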